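# The price of designing survivable networks hierarchically

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be lost by routing flow at minimum cost first and protecting it against single link failures afterwards. For directed cycles, with or without chords, and for link restoration, the hierarchical design costs at most three times as much as the integrated one. Planar networks with unit costs show that this factor is best possible. For continuous capacities, we give the exact factor when the first stage may exceed its optimum by a given fraction. Among first stages that cannot see zero-cost edges, the best factor is two for directed cycles without chords, and three once chords are covered. Finally, for directed cycles and continuous capacities in a model of dense random networks, we compute the limiting ratio, which is at most 4/3.

## 1 Introduction

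A survivable network needs a routing of its demands, and enough slack to reroute the flow of any one link that fails. A *hierarchical* design chooses the routing first and the slack second. An *integrated* design chooses both together, which can only lower the cost but requires solving a larger model.

Many computational studies compare the two approaches; see, for instance, [5, 7, 8]. Atamtürk and Rajan [1] reserve slack on directed cycles, and report that integration saves about 10% on random networks with up to twelve nodes. They also propose studying other failure-flow patterns, such as cycles that cover their chords; see also [2].

Here we ask how large the saving can be, and how much of it a better first stage can recover. Table 1 gives the answers. Each entry is the exact supremum of the ratio of hierarchical cost to integrated cost. A first stage is *blind* if it sees the network only after the zero-cost edges are contracted (Section 3.3).

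| First stage | Capacities | Directed cycles | With chords, or link restoration |
|---|---|---|---|
| Minimum cost | integer or continuous | 3 | 3 |
| Best within $1+\delta$ of minimum cost | continuous | $1+2(\sqrt{1+\delta}-\sqrt\delta)^2$ | the same |
| Best blind rule | integer or continuous | 2 | 3 |

*Table 1: Worst-case ratios*

Thus the saving of 10% in [1] can be pushed arbitrarily close to two thirds, and no further.

The closest theoretical work we know is by Chekuri, Gupta, Kumar, Naor and Raz [4]. For an undirected restoration model, they show that building a primary network and then a backup network gives a logarithmic approximation guarantee. The idea behind our Lemma 3.1, protecting a given routing with its own capacity plus that of an optimal design, goes back to their analysis. We go beyond it in three ways. First, we obtain exact constants, with one family of examples for all the patterns above. Second, our lower bounds apply to whole classes of first stages, and they separate cycles without chords from cycles with chords. Third, we determine the ratio on random networks.

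Section 2 describes the models, and Section 3 proves the bounds in Table 1. Section 4 treats random networks. Section 5 closes with open questions.

## 2 Designing survivable networks in one stage or two

Let $G=(N,E)$ be a simple two-edge-connected graph. Each edge $[ij]$ gives two arcs, $(ij)$ and $(ji)$. A unit of capacity on edge $e$ costs $h_e\ge0$ and serves both arcs. Capacities are either all integer or all continuous. Our statements apply to both cases unless we say otherwise.

A *routing* $f$ gives each commodity $k$ a nonnegative flow $f^k$ that meets its supplies and demands. It costs $gf$, where $g\ge0$. We write $f_{ij}=\sum_k f^k_{ij}$. Since flow around a cycle can be cancelled, we take each $f^k$ to be acyclic. In particular, no commodity uses both arcs of an edge.

### 2.1 Failure-flow patterns

A *scheme* specifies when a nonnegative slack vector $s$ on the arcs *protects* a nonnegative vector $f$ of arc flows. Cycles that carry slack always have at least three arcs. We require four properties.

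* **(P1)** If $s$ protects $f$ and $0\le f'\le f$, then $s$ protects $f'$.
* **(P2)** The pairs $(f,s)$ in which $s$ protects $f$ form a polyhedral cone.
* **(P3)** A unit of slack on a directed cycle protects a unit of flow on the reverse cycle.
* **(P4)** If $s$ protects $f$, then for every arc $(ij)$ one can send $f_{ij}$ units from $i$ to $j$ within $s$, avoiding $[ij]$.

In the *directed cycle scheme* of [1], $s$ protects $f$ if $s$ is a nonnegative combination of directed cycles and $f_{ij}\le s_{ji}$ for every arc.

A scheme *covers chords* if the slack in (P3) also protects, at the same time, one unit in each direction on every chord of the cycle. Directed p-cycles [2] do so. So does link restoration, where the flow of a failed edge may be rerouted between its ends in any way that fits in the slack. All three schemes satisfy (P1)–(P4).

A *design* $(f,s,y)$ consists of a routing $f$, a slack $s$ that protects it, and capacities $y$ with $f_{ij}+s_{ij}\le y_{[ij]}$ for every arc. It costs $gf+hy$.

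For $U\subseteq N$, let $\partial U$ be the set of edges with exactly one end in $U$, and let $\partial^+U$ be the set of arcs leaving $U$. By (P4), every design satisfies the familiar survivability inequality (compare [3])

$$y(\partial U\setminus e)\ \ge\ f(\partial^+U)\qquad\text{for all } e\in\partial U. \tag{1}$$

Indeed, the flow leaving $U$ on $e$ must fit in the slack of the other arcs leaving $U$. In the directed cycle scheme, $s_{ij}\ge f_{ji}$ also gives

$$y_{[ij]}\ \ge\ f_{ij}+f_{ji}. \tag{2}$$

### 2.2 Hierarchical approach

The first stage chooses a *plan* $(f,w)$, that is, a routing and capacities with $f_{ij}\le w_{[ij]}$ for every arc. The plan costs $gf+hw$. Let $\mathrm{NDP}$ be the minimum cost of a plan, and call a plan *optimal* if it attains this value.

The second stage adds capacity and slack. The total cost of the two stages is

$$H(f,w)=\min\{gf+hy:\ (f,s,y)\text{ is a design},\ y\ge w\}.$$

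For directed cycles, the second stage is the model (SCA) of [1].

### 2.3 Integrated approach

Let $\mathrm{OPT}$ be the minimum cost of a design, and let $(x,s^*,y^*)$ attain it. For directed cycles, this is the model (RFC) of [1]. Since $(x,y^*)$ is a plan, $\mathrm{NDP}\le\mathrm{OPT}$. All ratios are taken over instances with $\mathrm{OPT}>0$.

## 3 Worst-case bounds

### 3.1 Minimum-cost first stage

Two routings of the same commodity differ by a circulation, and a circulation without two-arc cycles is protected by its reverse. This limits the harm a first stage can do.

**Lemma 3.1.** *Every routing $f$ is protected by a slack $s$ with $s_{ij}\le f_{ji}+y^*_{[ij]}$ for every arc.*

*Proof.* For each commodity, put

$$r^k_{ij}=\max\{0,\ f^k_{ij}-f^k_{ji}-x^k_{ij}+x^k_{ji}\}.$$

This is a circulation that uses at most one arc of each edge. Hence it is a nonnegative combination of directed cycles with at least three arcs. We have $r^k_{ji}\le f^k_{ji}+x^k_{ij}$. Since $f^k_{ij}>0$ implies $f^k_{ji}=0$, we also have $f^k_{ij}\le r^k_{ij}+x^k_{ij}$.

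Let $r=\sum_k r^k$ and $s_{ij}=r_{ji}+s^*_{ij}$. By (P2) and (P3), $s$ protects $r+x$, so by (P1) it protects $f$. Finally, $s_{ij}\le f_{ji}+x_{ij}+s^*_{ij}\le f_{ji}+y^*_{[ij]}$. ∎

So every plan can be completed with capacities $2w+y^*$. The next example needs nearly all of this capacity. Its first stage builds a star, because opposite flows share capacity there. The second stage must then double the star, and must also buy a ring that would have sufficed alone.

Fix $\rho>1$, let $m\ge3$, and put $M=\lceil\rho m\rceil$. The *wheel* $W(m,\rho)$ has a ring of $mM$ edges, which the nodes $t_1,\dots,t_m$ divide clockwise into equal segments. Each $t_i$ is joined to a hub by a *spoke*, a path of $m$ edges. Let $a_i$ be the clockwise neighbor of $t_i$ on the ring. Commodity $i$ sends one unit from $a_i$ to $a_{i+1}$, with indices modulo $m$. We set $h\equiv1$ and $g\equiv0$.

**Lemma 3.2.** *Fix $\delta\ge0$ and $\rho>1+\delta$. In $W(m,\rho)$, for every scheme, every plan of cost at most $(1+\delta)\mathrm{NDP}$ satisfies*

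$$\frac{H(f,w)}{\mathrm{OPT}}\ \ge\ 1+\frac2\rho\Big(1-\frac{\delta}{\rho-1}\Big)-o(1)\qquad\text{as } m\to\infty .$$

*Proof.* Route all commodities clockwise, and put one unit of slack on the counterclockwise ring. This design uses one unit of capacity on each ring edge, so

$$\mathrm{OPT}\le mM. \tag{3}$$

Alternatively, route commodity $i$ through $t_i$, the hub and $t_{i+1}$. Every spoke and every edge $[t_ia_i]$ then carries one unit in each direction. Hence $\mathrm{NDP}\le m(m+1)$.

Now take a plan as in the statement, and decompose its routing into simple paths. Let $\lambda m$ be the total flow on paths through the hub. Give length $1/2$ to spoke arcs, $1-1/m$ to clockwise arcs, and $1/m$ to counterclockwise arcs. The two lengths of each edge sum to one, so $hw$ is at least the total length of the flow.

A path through the hub contains two spokes and has length at least $m$. The only other paths from $a_i$ to $a_{i+1}$ are the two ring paths, and both have length $M(1-1/m)$. Therefore

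$$\lambda m^2+(1-\lambda)(m-1)M\ \le\ hw\ \le\ (1+\delta)m(m+1).$$

Dividing by $m^2$ gives

$$\lambda\ \ge\ 1-\frac{\delta}{\rho-1}-o(1). \tag{4}$$

Consider any design $(f,s,y)$ with this routing. Every spoke edge has an end of degree two. By (1) at that end, its capacity is at least the total flow on the spoke, counting both directions. These totals sum to $2\lambda m$ over the spokes. So the spokes cost at least $2\lambda m^2$.

Next, let $e$ be one of the $M-1$ ring edges between $a_i$ and $t_{i+1}$. Let $U$ consist of the ring nodes from $a_i$ clockwise to the first end of $e$. Then $\partial U=\{[t_ia_i],e\}$, and commodity $i$ must leave $U$. By (1), $y_e\ge1$. Thus

$$H(f,w)\ \ge\ m(M-1)+2\lambda m^2 .$$

Together with (3) and (4), this proves the lemma. ∎

**Theorem 3.3.** *For every scheme, every optimal plan satisfies*

$$H(f,w)\ \le\ \mathrm{OPT}+2\,\mathrm{NDP}\ \le\ 3\,\mathrm{OPT}.$$

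*For every $\varepsilon>0$, there is a planar network with unit capacity costs, unit demands and no routing costs in which every optimal plan has $H(f,w)\ge(3-\varepsilon)\mathrm{OPT}$.*

*Proof.* Lemma 3.1 gives $H(f,w)\le gf+2hw+hy^*\le2\,\mathrm{NDP}+\mathrm{OPT}$. For the lower bound, apply Lemma 3.2 with $\delta=0$ and $\rho$ close to one. ∎

### 3.2 Near-optimal first stages

A designer might examine many inexpensive plans and keep the one that is cheapest to complete. The best possible outcome is

$$H_\delta=\min\{H(f,w):\ gf+hw\le(1+\delta)\mathrm{NDP}\}.$$

**Theorem 3.4.** *For every scheme and every $\delta\ge0$, with continuous capacities,*

$$\sup\frac{H_\delta}{\mathrm{OPT}}=1+2\big(\sqrt{1+\delta}-\sqrt\delta\big)^2 .$$

*With integer capacities, the supremum is at least this value.*

*Proof.* For $\rho>1+\delta$, let

$$\varphi(\rho)=\frac1\rho\Big(1-\frac\delta{\rho-1}\Big)=\frac{1+\delta}{\rho}-\frac{\delta}{\rho-1}.$$

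Its supremum is $(\sqrt{1+\delta}-\sqrt\delta)^2$. For $\delta>0$, differentiation shows that it is attained where $(\rho-1)/\rho=\sqrt{\delta/(1+\delta)}$. For $\delta=0$, it is approached as $\rho\downarrow1$. Lemma 3.2 now gives both lower bounds.

For the upper bound, the case $\mathrm{NDP}=0$ follows from Theorem 3.3. Otherwise, put $\rho=\mathrm{OPT}/\mathrm{NDP}$. If $\rho\le1+\delta$, the plan $(x,y^*)$ is admissible and $H_\delta=\mathrm{OPT}$.

If $\rho>1+\delta$, let $\lambda=1-\delta/(\rho-1)$ and let $(f,w)$ be an optimal plan. Form the plan $\lambda(f,w)+(1-\lambda)(x,y^*)$, cancelling any cycles in the commodity flows. It costs at most $(1+\delta)\mathrm{NDP}$. With $s$ from Lemma 3.1, the slack $\lambda s+(1-\lambda)s^*$ protects its routing, and the capacities $2\lambda w+y^*$ suffice. Hence

$$H_\delta\le\mathrm{OPT}+2\lambda\,\mathrm{NDP}=(1+2\varphi(\rho))\,\mathrm{OPT}.\qquad∎$$

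For example, even the best plan within 10% of the first-stage optimum can lead to more than twice the integrated cost.

### 3.3 Other first stages

We now allow the first stage to have a different objective. Call an edge *free* if its capacity cost and routing costs are zero, as for a link between two switches in one office.

A first-stage rule is *blind* if the flow it puts on the other edges depends only on the instance obtained by contracting the free edges. Parallel edges are kept, with their labels. The rule may take any amount of time, and may use the free edges as it likes. If the rule is randomized, the definition applies to the distribution of the flow, and we measure expected cost.

Minimizing $gf+\sum_{[ij]}h_{[ij]}\Phi(f_{ij},f_{ji})$ can be done blindly for any nondecreasing $\Phi$. One solves the contracted instance, and extends the flow along spanning trees of the free components. This covers the minimum-cost first stage and first stages that penalize congestion. It also covers the *two-way rule*, which chooses a cheapest plan subject to

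$$f_{ij}+f_{ji}\le w_{[ij]}\qquad\text{for all }[ij]\in E. \tag{5}$$

With continuous capacities, the two-way rule is shortest-path routing with lengths $g+h$.

**Theorem 3.5.** *(a) In the directed cycle scheme, the two-way rule gives $H\le2\,\mathrm{OPT}$, and no blind rule guarantees a smaller factor.*

*(b) In any scheme that covers chords, no blind rule guarantees a factor smaller than 3.*

*Proof.* In the directed cycle scheme, (2) shows that $(x,y^*)$ satisfies (5). So the two-way plan $(f,w)$ costs at most $\mathrm{OPT}$. By Lemma 3.1 and (5), the capacities $w+y^*$ complete it. This gives the upper bound in (a).

Both lower bounds start from a contracted instance with two nodes, joined by $J$ parallel *links*. Each link has capacity cost one, and there are no routing costs. One commodity of size $B$ travels in each direction. Given a blind rule, number the links in nondecreasing order of expected total flow. For any $\kappa<J$, links $\kappa+1,\dots,J$ then carry an expected total flow of at least $2B(1-\kappa/J)$.

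We expand the two nodes using free edges, which does not change the flow that the rule puts on the links. In both expansions, each link $j>\kappa$ is put in series with a free edge, through a new node of degree two. By (1) at these nodes,

$$\text{the expected capacity cost of links }\kappa+1,\dots,J\text{ is at least }2B(1-\kappa/J). \tag{6}$$

*(a)* Let $B=1$ and $\kappa=2$. Take a cycle $p,a,q,b$ in which $[pa]$ and $[qb]$ are free, $[aq]$ is link 1, and $[bp]$ is link 2. The other links, each with its free edge, join $p$ to $q$. The commodities go from $a$ to $q$ and from $b$ to $p$.

Routing them on links 1 and 2, with slack on the reverse cycle, gives $\mathrm{OPT}\le2$. By (1) at $a$ and at $b$, every design has at least one unit of capacity on each of these two links. With (6), the expected ratio is at least $2-2/J$. Let $J\to\infty$.

*(b)* Let $B=\kappa\ge3$ and $J=\kappa^2$. Take two cycles of free edges, $a_1,\dots,a_\kappa$ and $q_1,\dots,q_\kappa$. For $j\le\kappa$, let link $j$ be $[a_jq_j]$. Add a node $p$ and a free edge $[pa_1]$. The other links, each with its free edge, join $p$ to $q_1$. The commodities go from $a_1$ to $q_1$ and from $q_1$ to $a_1$.

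Route one unit in each direction over each of the first $\kappa$ links. Flow on the two free cycles is protected at no cost by slack on those cycles. Put one unit of slack on each orientation of the cycle $a_1,\dots,a_\kappa,q_\kappa,\dots,q_1$. Links $1$ and $\kappa$ lie on this cycle, and links $2,\dots,\kappa-1$ are chords of it. So all flow is protected, and $\mathrm{OPT}\le\kappa+2$.

Now apply (1) with $U=\{a_1,\dots,a_\kappa\}$ and $e=[pa_1]$. Every design has total capacity at least $\kappa$ on the first $\kappa$ links. With (6), the expected ratio is at least $(3\kappa-2)/(\kappa+2)$. Let $\kappa\to\infty$. ∎

Without chords, changing one constraint per edge therefore gives a best possible blind rule. With chords, the minimum-cost first stage is already best possible.

## 4 Random networks

In this section we use the directed cycle scheme, continuous capacities and no routing costs. There are $n$ nodes, and all of the following choices are independent.

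* Each unordered pair draws a cost $h$ from a fixed distribution with finite support in $[1,\infty]$. The value $\infty$ means that there is no edge. We assume $\pi=\Pr(h=1)>0$.
* Each ordered pair is a commodity. It draws a demand $d_{ij}\ge0$ from a fixed distribution with finite support and mean $\mu>0$.

Let $(h,d,d')$ be the cost and the two demands of a random pair. For $0\le t\le1/2$, define

$$\psi(t)=\mathbb E\,\max\big\{d\min(v,2t)+d'\min(v',2t):\ v+v'=h,\ \ v,v'\ge t\big\}, \tag{7}$$

where $v=v'=\infty$ if $h=\infty$. Put

$$\nu=\max_{0\le t\le1/2}\psi(t),\qquad \sigma=2\mu\,\mathbb E\min(h,2).$$

### 4.1 The limiting ratio

**Theorem 4.1.** *In this model, with probability tending to one as $n\to\infty$,*

$$\mathrm{NDP}=(\nu+o(1))\tbinom n2,\qquad \mathrm{OPT}=(\sigma+o(1))\tbinom n2,$$

*and every optimal plan has $H(f,w)=(2\nu+o(1))\binom n2$. The limiting ratio satisfies $1\le2\nu/\sigma\le4/3$.*

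The proof is in Section 4.2. For unit costs, the ratio has a threshold.

**Corollary 4.2.** *Suppose that each edge is present with probability $\pi$ and has cost one, and that each demand is one with probability $\theta>0$ and zero otherwise. Then the limiting ratio is*

$$1+\frac{\max\{0,\ \pi(3-\theta)-2\}}{3(2-\pi)} .$$

*In particular, the bound $4/3$ in Theorem 4.1 is best possible.*

*Proof.* Here $\sigma=2\theta(2-\pi)$. A missing edge contributes $2t(d+d')$ to (7). An edge with $d\ge d'$ contributes

* $2t(d+d')$ for $t\le1/4$,
* $2td+(1-2t)d'$ for $1/4\le t\le1/3$,
* $(1-t)d+td'$ for $1/3\le t\le1/2$.

So $\psi$ is nondecreasing on $[0,1/3]$. On $[1/3,1/2]$ it is linear with slope $-2\theta(\pi(3-\theta)-2)$, and $\psi(1/2)=\sigma/2$. The formula follows. For $\pi=1$, it tends to $4/3$ as $\theta\to0$. ∎

Thus, for unit costs and demands, integration saves a positive fraction in the limit exactly when the link density exceeds $2/(3-\theta)$.

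Theorem 4.1 also says that the hierarchical cost approaches $2\,\mathrm{NDP}$. The corresponding factors in Table 1 of [1] lie between 1.94 and 2.19. Those instances are small and have integer capacities, so the theorem does not apply to them directly.

### 4.2 Proof of Theorem 4.1

Taking $t=1/2$ and $v=v'=h/2$ in (7) gives $\nu\ge\sigma/2$. On the other hand, every feasible $v$ satisfies

$$\min(v,2t)\le\min(h-t,2t)\le\tfrac23\min(h,2).$$

So $\nu\le2\sigma/3$. It remains to prove the three limits.

**Preliminaries.** By Hoeffding's inequality [6] and the union bound, the following hold with probability tending to one.

* Each sum of bounded independent terms over all pairs that we use is within $o(n^2)$ of its mean.
* Each such sum over one node, with one or two other nodes fixed, is within $o(n)$ of its mean, uniformly in the fixed nodes.
* The demand across every cut $\partial U$, in both directions together, is at least $(2\mu-o(1))|U|(n-|U|)$.

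For the last statement, there are at most $n^k$ sets of size $k\le n/2$. For each, a relative error of $n^{-1/4}$ has probability $\exp(-\Omega(k\sqrt n))$.

Let $E_1$ be the set of edges of cost one. By the second statement, every two nodes are joined by at least $\pi^2n/2$ two-edge paths in $E_1$. To *spread* a demand is to divide it equally among these paths. We use three facts.

**(F1)** Spreading $O(1)$ units for every ordered pair puts $O(1)$ flow on each arc.

**(F2)** Arc flows with sum $V$ can be protected at cost $O(V)$, because every edge lies on a triangle.

**(F3)** Suppose $u\in\mathbb R_+^E$ satisfies $u_e\le u(\partial U\setminus e)+o(n)$, uniformly over $U$ and $e\in\partial U$. Then a slack of $u_e+o(1)$ on both arcs of each edge $e$ protects a flow of $u_e$ on both arcs.

To prove (F3), we use Seymour's theorem [9]: *a vector $u\in\mathbb R_+^E$ is a nonnegative combination of undirected cycles if and only if $u_e\le u(\partial U\setminus e)$ for all $U$ and all $e\in\partial U$.* Every set $\partial U\setminus e$ contains an edge of each two-edge path between the ends of $e$. It therefore contains at least $\pi^2n/2$ edges of $E_1$. Adding a suitable $o(1)$ to $u$ on $E_1$ makes Seymour's condition hold. We then put slack on both orientations of each cycle in the combination.

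**The integrated cost.** The distance between $i$ and $j$ under $h$ is $\min(h_{[ij]},2)$. So (2) gives $\mathrm{OPT}\ge(\sigma-o(1))\binom n2$.

For the reverse inequality, route a demand directly if $h_{[ij]}\le2$, and spread it otherwise. This routing $f$ has $O(1)$ flow on each arc, and

$$\sum_{[ij]\in E}h_{[ij]}(f_{ij}+f_{ji})=(\sigma+o(1))\tbinom n2 .$$

Its net outflow $\Delta_i$ at each node is $o(n)$. Spread an additional $\max\{0,\Delta_j-\Delta_i\}/n$ from each $i$ to each $j$. The result is a circulation $c\ge f$ with entries $O(1)$ and $\sum_{(ij)}(c_{ij}-f_{ij})=o(n^2)$.

Put $u_{[ij]}=\min(c_{ij},c_{ji})$. The circulation with entries $c_{ij}-u_{[ij]}$ has no two-arc cycles, so its reverse protects it. The rest of $c$ is protected by (F3), since $u_e=O(1)$. The total slack on $(ij)$ is $c_{ji}+o(1)$. Hence $\mathrm{OPT}\le(\sigma+o(1))\binom n2$.

**An upper bound on the first-stage cost.** The *type* of an ordered pair $(i,j)$ is $(h_{[ij]},d_{ij},d_{ji})$. For each type $(h,d,d')$, choose an amount $r\in[0,d]$ to divert to two-arc paths, and an amount $b\ge0$ of transit flow to accept. If $h=\infty$, fix $r=d$ and $b=0$. Primes refer to the reversed pair. Consider the finite linear program

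$$\min\ \mathbb E\big[h\max(d-r+b,\ d'-r'+b')\big]\qquad\text{subject to}\qquad\mathbb E\,b\ge2\,\mathbb E\,r, \tag{8}$$

where missing edges contribute zero to the objective.

Dualizing the constraint with multiplier $2t\ge0$ adds $\mathbb E[2t(r+r')-t(b+b')]$ to the objective. Write $h\max(\ell,\ell')$ as the maximum of $v\ell+v'\ell'$ over $v,v'\ge0$ with $v+v'=h$. The minimum of

$$v(d-r+b)+2tr-tb$$

over $r$ and $b$ is $d\min(v,2t)$ if $v\ge t$, and $-\infty$ otherwise. Since $\pi>0$, only $t\le1/2$ gives a finite dual value. By linear programming duality, the value of (8) is $\nu$.

Take an optimal solution of (8), and let $\beta=\mathbb E\,b$. Route $d_{ij}-r_{ij}$ directly. If $\beta=0$, nothing remains to be routed. Otherwise, divide $r_{ij}$ among the paths $i\to k\to j$ in proportion to $b_{ik}b_{kj}$. Since $\sum_kb_{ik}b_{kj}=(\beta^2+o(1))n$, the transit flow on $(ik)$ is

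$$b_{ik}\,\frac{\sum_j r_{ij}b_{kj}+\sum_j r_{jk}b_{ji}}{(\beta^2+o(1))n}
= b_{ik}\Big(\frac{2\,\mathbb E\,r}{\beta}+o(1)\Big)\le b_{ik}+o(1).$$

Hence $\mathrm{NDP}\le(\nu+o(1))\binom n2$.

**The structure of optimal plans.** Fix $t$ with $\psi(t)=\nu$. Then $t>0$, because $\psi(0)=0$. Assign lengths $v_{ij}$ that attain the maximum in (7) and depend only on the type. When $d_{ij}=d_{ji}$, concavity lets us take both lengths equal to $h_{[ij]}/2$.

Every path from $i$ to $j$ has length at least $L_{ij}=\min(v_{ij},2t)$. Call the path *tight* if equality holds. We have $\sum_{i\ne j} d_{ij}L_{ij}=(\nu+o(1))\binom n2$.

Decompose an optimal plan $(f,w)$ into path flows $f_Q$, and write $L_Q=L_{ij}$ for a path $Q$ from $i$ to $j$. Then

$$hw-\sum_{i\ne j}d_{ij}L_{ij}=\sum_{(ij)}v_{ij}\big(w_{[ij]}-f_{ij}\big)+\sum_Qf_Q\big(v(Q)-L_Q\big).$$

Both sums on the right are nonnegative. With the upper bound above, this proves $\mathrm{NDP}=(\nu+o(1))\binom n2$, and shows that both sums are $o(n^2)$.

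The lengths take finitely many values, all at least $t$, and $L_Q\le2t$. So there is a constant $\gamma>0$ such that every path that is not tight has $v(Q)-L_Q\ge\gamma|Q|$, where $|Q|$ is its number of arcs. Consequently,

$$\sum_{(ij)}\big(w_{[ij]}-f_{ij}\big)=o(n^2),\qquad\sum_{Q\text{ not tight}}|Q|\,f_Q=o(n^2). \tag{9}$$

**The hierarchical cost.** By (2) and (9), $H(f,w)\ge2hw-o(n^2)$.

For the reverse inequality, remove the flow on paths that are not tight, and spread it instead. Call the result $f'$, and put $u_{[ij]}=(f'_{ij}+f'_{ji})/2$. By (9),

$$\sum_e|u_e-w_e|=o(n^2). \tag{10}$$

We show that $u$ satisfies the hypothesis of (F3).

Let $T(i,k)$ be the part of $f'$ on edge $[ik]$, in either direction, that starts or ends at $i$. Direct flow and spread flow contribute $O(1)$ to it, by (F1). All other flow uses tight two-arc paths. A tight path $i\to k\to j$ requires $v_{kj}=t$ and $v_{ij}\ge2t$, and similarly for $j\to k\to i$. The pairs $\{k,j\}$ and $\{i,j\}$ are independent, so

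$$T(i,k)\le2n\Pr(v=t)\ \mathbb E\big[d\,\mathbf 1_{v\ge2t}\big]+o(n).$$

If $t<1/2$, at most one arc of each edge has length $t$, so $\Pr(v=t)\le1/2$. If $t=1/2$, both arcs of an edge in $E_1$ have length $t$, and at most one arc of any other edge does. In that case $\Pr(v=t)\le(1+\pi)/2$, and the expectation is at most $(1-\pi)\mu$. In both cases,

$$T(i,k)\le\mu n+o(n). \tag{11}$$

Let $e=[ik]\in\partial U$. Every path of $f'$ has at most two arcs. So the total flow on $e$ is at most $T(i,k)+T(k,i)\le2\mu n+o(n)$. There are two cases.

* Both sides of the cut have at least two nodes. Then the cut carries at least $4\mu n-o(n)$, so its other edges carry at least as much as $e$, up to $o(n)$.
* One side is a single node, say $i$. The flow that starts or ends at $i$ totals $2\mu n+o(n)$. By (11), at least half of it, up to $o(n)$, uses the other edges at $i$. Every other path on $e$ passes through $i$, and so also uses another edge of the cut.

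Thus (F3) applies, and a slack of $u_{[ij]}+o(1)$ protects the flow $\min(f_{ij},u_{[ij]})$ on every arc. By (10), the rest of $f$ has sum $o(n^2)$, so (F2) protects it at cost $o(n^2)$. Therefore

$$H(f,w)\le hw+hu+o(n^2)=2hw+o(n^2).\qquad∎$$

## 5 Conclusions

Integration can save nearly two thirds of the cost of the hierarchical design, and never more than two thirds. The same constant holds for every scheme satisfying (P1)–(P4), from directed cycles to link restoration. For directed cycles, the two-way rule reduces the worst-case saving to one half, which is best possible among blind rules. Once chords are covered, no blind rule improves on the minimum-cost first stage. In the random model of Section 4, the limiting saving is at most one quarter.

Two questions remain open for integer capacities. The first is the exact analogue of Theorem 3.4, for which we have shown only that the continuous value is a lower bound. The second is the limiting ratio on random networks, where rounding on each edge need not be negligible.

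## References

[1] Atamtürk, A. and D. Rajan, "A new model for designing survivable networks", Department of Industrial Engineering and Operations Research, University of California, Berkeley.

[2] Atamtürk, A. and D. Rajan, "Partition inequalities for capacitated survivable network design based on directed p-cycles", *Discrete Optimization*, vol. 5, 415–433 (2008).

[3] Bienstock, D. and G. Muratore, "Strong inequalities for capacitated survivable network design problems", *Mathematical Programming*, vol. 89, 127–147 (2000).

[4] Chekuri, C., Gupta, A., Kumar, A., Naor, J., and D. Raz, "Building edge-failure resilient networks", *Algorithmica*, vol. 43, 17–41 (2005).

[5] Grover, W. D., **Mesh-Based Survivable Networks**, Prentice Hall, Upper Saddle River, NJ, (2004).

[6] Hoeffding, W., "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, vol. 58, 13–30 (1963).

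[7] Iraschko, R. R., MacGregor, M. H., and W. D. Grover, "Optimal capacity placement for path restoration in STM or ATM mesh-survivable networks", *IEEE/ACM Transactions on Networking*, vol. 6, 325–336 (1998).

[8] Rajan, D. and A. Atamtürk, "A directed cycle-based column-and-cut generation method for capacitated survivable network design", *Networks*, vol. 43, 201–211 (2004).

[9] Seymour, P. D., "Sums of circuits", in: **Graph Theory and Related Topics**, eds. Bondy, J. A. and U. S. R. Murty, Academic Press, New York, 341–355 (1979).
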